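\documentclass[onecolumn,12pt,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\def\tp{\mathrm{T}}

\begin{document}

\title{A Short Proof of the Trackability Theorems for Linear Iterative Learning Control with Relative Degree One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Meng and Zhang showed that a suitably designed iterative learning control (ILC) law achieves perfect tracking exactly when the specified trajectory is trackable, and they identified the learned input. Their setting is a continuous-time linear time-invariant system of relative degree one on a finite interval, with a continuously differentiable trajectory that starts at the initial output. This paper gives a short proof that treats under-actuated and over-actuated systems together. The learned input is written down in advance as a fixed point, and its distance from the $k$th input is bounded by one contour integral. Necessity of the spectral radius condition is read off at the initial time. The original statements need two corrections: the gain divided by $s$ must be proper, and, in the under-actuated case, necessity requires a nonsingular loop matrix or the tracking property. Both corrections are shown to be unavoidable.
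\end{abstract}

\begin{IEEEkeywords}
Iterative learning control, trackability, convergence, one-sided inverse.
\end{IEEEkeywords}

\section{Introduction}\label{sec1}

\IEEEPARstart{I}{terative} learning control (ILC) corrects the input of a repeated task by means of the error recorded in earlier trials \cite{akm,bta}. Two problems arise for any such scheme:
\begin{enumerate}
\item[P1)] which trajectories are \emph{trackable}, that is, generated by some input?
\item[P2)] which updating laws learn such an input, and which input do they learn?
\end{enumerate}

For discrete-time systems, Meng and Wu \cite{mw} treated both as problems about linear algebraic equations, and obtained all desired inputs by varying the initial input. For continuous-time systems of relative degree one, Meng and Zhang \cite{mz} addressed P1) in their Theorems 1 and 2, and P2) in their main result, Theorems 3 and 4. Later work concerns vector relative degrees \cite{zm}, stochastic disturbances \cite{lzm}, and untrackable tasks \cite{zg}, none of which is pursued here. Our numbering, corrections, and comparisons with \cite{mz} refer to its arXiv text.

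The proofs in \cite{mz} use state-space realizations, column-reduced polynomial matrices, and Cauchy sequences in an exponentially weighted norm. With more inputs than outputs, the input recursion is not a contraction. That case is handled separately, by constructing and inverting a block transformation of the input and then verifying two inclusions between sets of inputs.

Several ingredients of our argument are known. Differentiating the output to obtain a direct feedthrough term is classical in ILC \cite{akm,so}. That the spectral radius of the feedthrough matrix decides exponential stability on a finite interval is a basic result on repetitive processes \cite{ow,rgo}; in \cite[Section 3]{ab} it is proved by computing the spectral radius of the operator and applying Gelfand's formula. Iterations are also studied through their transfer functions in waveform relaxation \cite{mn} and in finite-time ILC \cite{gkb}. Our algebra is that of a stationary matrix iteration, as in the discrete-time setting of \cite{mw}. The contributions of this paper, within the setting of \cite{mz}, are the following.
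\begin{enumerate}
\item[1)] We prove convergence in both cases by one fixed-point identity and one estimate, which comes from the residue formula for the inverse Laplace transform. No realization, polynomial matrix theory, weighted norm, operator spectrum, or block transformation is needed. The limit formulas and the set of learned inputs follow from the expression for the fixed point.
\item[2)] We prove necessity by evaluating the inputs at $t=0$. Only pointwise convergence is assumed, and no stability theorem for two-dimensional systems is invoked.
\item[3)] We correct two points at which the printed equivalences fail, concerning improper gains and singular loop matrices. Each printed implication is then proved for exactly those gains for which it is true.
\end{enumerate}

Section \ref{sec2} formulates the problem. Sections \ref{sec3} and \ref{sec4} answer P1) and P2), respectively. Section \ref{sec5} gives the examples that force the corrections, and Section \ref{sec6} concludes.

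\emph{Notations:} $C_n[0,T]$ and $C_n^1[0,T]$ are the spaces of continuous and continuously differentiable functions from $[0,T]$ to $\mathbb{R}^n$. We write $|\cdot|$ for a norm on complex vectors and for the induced matrix norm, $\|f\|=\max_{0\le t\le T}|f(t)|$, and $\rho(\cdot)$ for the spectral radius. A real rational matrix $M(s)$ is \emph{proper} if $M(\infty)=\lim_{s\to\infty}M(s)$ is finite, \emph{strictly proper} if $M(\infty)=0$, and \emph{nonsingular} if it is square with $\det M(s)\not\equiv0$. By Cramer's rule, a proper $M$ has a proper inverse whenever $M(\infty)$ is invertible.

Signals vanish for $t<0$ and are regarded as distributions on $(-\infty,T)$. We write $Mf$ for the convolution of $f$ with the causal inverse Laplace transform $\mathcal{L}^{-1}[M]$. Thus $(M_1M_2)f=M_1(M_2f)$, the factor $s^{-1}$ integrates from $0$, and $sf=\dot f+f(0)\delta$ for $f\in C_n^1[0,T]$, where $\delta$ is the unit impulse.

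\section{Problem Statement}\label{sec2}

Consider the system
\[
Y_k(s)=G_1(s)U_k(s)+G_2(s)D(s),\qquad k=0,1,2,\ldots,
\]
with $p$ inputs, $q$ outputs, and rational $G_1$, $G_2$, and $D$. The term $D$ collects the initial condition and the disturbance. As in \cite{mz}, frequency-domain equations stand for the corresponding equations between signals on $[0,T]$. With the free response $y_f=\mathcal{L}^{-1}[G_2D]$, the system reads
\begin{equation}\label{sys}
y_k=G_1u_k+y_f.
\end{equation}
Given a trajectory $y_d$, put $e_k=y_d-y_k$ and $r=y_d-y_f$. The signal $r$ corresponds to $Y_d(s)-G_2(s)D(s)$ in \cite{mz}. The tracking objective is
\begin{equation}\label{goal}
\lim_{k\to\infty}y_k(t)=y_d(t),\qquad\forall t\in[0,T].
\end{equation}

\begin{defi}[\cite{mz}]
The trajectory $y_d$ is \emph{trackable} if $G_1u_d=r$ for some integrable $u_d$. Any such $u_d$ is called a \emph{desired input}.
\end{defi}

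\emph{Problem statement.} We seek the trackable trajectories, and the rational $p\times q$ gains $\Gamma(s)$ for which the updating law
\begin{equation}\label{law}
u_{k+1}=u_k+\Gamma e_k
\end{equation}
converges and achieves (\ref{goal}). We also seek the limit of $u_k$.

The following estimate turns a bound on a matrix near $s=\infty$ into a bound on signals.

\begin{lem}\label{lem1}
Let $M$ be proper with all its poles in $|s|<R$, and put $|M|_R=\sup_{|s|\ge R}|M(s)|$. Then $M$ preserves integrability and continuity on $[0,T]$, and every continuous $f$ satisfies
\[
(Mf)(0)=M(\infty)f(0),\qquad \|Mf\|\le e^{RT}|M|_R\|f\|.
\]
\end{lem}

The next lemma is used only for necessity. If convergence is understood to be uniform, it is immediate from Lemma \ref{lem1}.

\begin{lem}\label{lem2}
Let $N$ be square and proper. Suppose that, for every continuous $f$, the sequence $N^kf$ converges pointwise on $[0,T]$ to a continuous $f_\infty$. Then $SN^kf\to Sf_\infty$ pointwise for every proper $S$ of compatible size.
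\end{lem}

Both lemmas are proved in the Appendix.

\section{Trackability Criteria}\label{sec3}

We adopt the conditions of \cite{mz}:
\begin{enumerate}
\item[C1)] $G_1$ and $G_2$ are strictly proper;
\item[C2)] $D$ is a constant vector plus a strictly proper one;
\item[C3)] $G_1$ has relative degree one, that is, $\lim_{s\to\infty}sG_1(s)$ has full rank;
\item[C4)] if $q\le p$, then $G_1=[G_{11}~~G_{12}]$ with $G_{11}$ square and $\lim_{s\to\infty}sG_{11}(s)$ invertible.
\end{enumerate}
Given C3), the condition C4) can be arranged by reordering the inputs.

By C1) and C2), $y_f$ is smooth. For integrable $u$, the signal $G_1u$ is a convolution with a smooth kernel, so it is continuous and vanishes at $t=0$. Every trackable trajectory therefore satisfies the initial condition
\begin{equation}\label{init}
y_d(0)=y_f(0).
\end{equation}
Call $y_d$ \emph{admissible} if it belongs to $C_q^1[0,T]$ and satisfies (\ref{init}). For admissible $y_d$, set
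\[
H=sG_1,\qquad v=sr=\dot r.
\]
Then $H$ is proper, $H(\infty)$ has full rank, $v$ is continuous, and
\begin{equation}\label{red}
G_1u=r\quad\Longleftrightarrow\quad Hu=v.
\end{equation}

\subsection{Specific Criteria}

\begin{thm}[{\cite[Theorems 1 and 2]{mz}}]\label{thm1}
Let C1)--C3) hold and $y_d\in C_q^1[0,T]$.
\begin{enumerate}
\item[1)] If $q\ge p$, then $G_1^\tp G_1$ is nonsingular, and $y_d$ is trackable if and only if (\ref{init}) holds and
\begin{equation}\label{crit}
\left[I-G_1(G_1^\tp G_1)^{-1}G_1^\tp\right]r=0.
\end{equation}
The desired input is then unique and continuous, and equals $u_d=(G_1^\tp G_1)^{-1}G_1^\tp r$.
\item[2)] If $q\le p$ and C4) holds, then $y_d$ is trackable if and only if (\ref{init}) holds. The desired inputs are then
\begin{equation}\label{all}
u_d=\begin{bmatrix}G_{11}^{-1}(r-G_{12}u_{d,2})\\u_{d,2}\end{bmatrix}
\end{equation}
with $u_{d,2}$ any integrable function, and $u_d$ is continuous if and only if $u_{d,2}$ is.
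\end{enumerate}
\end{thm}

\subsection{Technical Proof}

\begin{IEEEproof}[Proof of Theorem \ref{thm1}]
Since (\ref{init}) is necessary, we assume it and solve $Hu=v$.

1) The matrix $H(\infty)^\tp H(\infty)$ is invertible, so $(H^\tp H)^{-1}H^\tp$ is a proper left inverse of $H$. The only possible solution is thus the continuous function $(H^\tp H)^{-1}H^\tp v=(G_1^\tp G_1)^{-1}G_1^\tp r$. Equation (\ref{crit}) says that it is a solution.

2) Write $H=[H_1~~H_2]$ as in C4). Then $H_1^{-1}$ is proper, and $Hu_d=v$ means $u_{d,1}=H_1^{-1}(v-H_2u_{d,2})$. This is (\ref{all}), and Lemma \ref{lem1} gives its integrability and continuity.
\end{IEEEproof}

\section{Trackability-Based ILC Synthesis}\label{sec4}

\subsection{Trackability-Based ILC Results}

Define the \emph{loop matrix}
\[
L=\begin{cases}\Gamma G_1,&q\ge p,\\ G_1\Gamma,&q\le p.\end{cases}
\]
When $q=p$, either case may be chosen and is then used throughout. Call the law (\ref{law}) \emph{convergent} if, for every $u_0\in C_p[0,T]$ and every admissible $y_d$, all $u_k$ are continuous and converge pointwise on $[0,T]$ to some $u_\infty\in C_p[0,T]$.

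\begin{thm}\label{thm2}
Let C1)--C3) hold and let $\Gamma$ be rational. The following are equivalent:
\begin{enumerate}
\item[a)] $s^{-1}\Gamma$ is proper (hence so is $L$), and
\begin{equation}\label{rho}
\rho\left(I-L(\infty)\right)<1;
\end{equation}
\item[b)] the law is convergent and $L$ is nonsingular;
\item[c)] the law is convergent and achieves (\ref{goal}) for every continuous $u_0$ and every trackable $y_d\in C_q^1[0,T]$.
\end{enumerate}
Suppose that they hold, that $u_0$ is continuous, and that $y_d$ is admissible. Then $u_k\to u_\infty$ and $y_k\to y_\infty=G_1u_\infty+y_f\in C_q^1[0,T]$ uniformly, at a geometric rate. With $e_\infty=y_d-y_\infty$, the limits are as follows.
\begin{enumerate}
\item[1)] If $q\ge p$, then
\begin{equation}\label{under}
u_\infty=(\Gamma G_1)^{-1}\Gamma r,\qquad
e_\infty=\left[I-G_1(\Gamma G_1)^{-1}\Gamma\right]r.
\end{equation}
Moreover, $e_\infty=0$ if and only if $y_d$ is trackable, and then $u_\infty$ is the unique desired input.
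\item[2)] If $q\le p$, then $e_\infty=0$ and
\begin{equation}\label{over}
u_\infty=\Gamma(G_1\Gamma)^{-1}r+\widetilde\Gamma u_0,\qquad
\widetilde\Gamma=I-\Gamma(G_1\Gamma)^{-1}G_1.
\end{equation}
As $u_0$ ranges over the continuous (respectively, integrable) functions, this formula gives exactly the continuous (respectively, all) desired inputs.
\end{enumerate}
\end{thm}

\begin{rem}
Theorem 3 of \cite{mz} corresponds to a)$\Leftrightarrow$b) with part 1), and Theorem 4 to a)$\Leftrightarrow$c) with part 2). The last assertion of part 2) is the equality $\mathcal{U}_{\rm ILC}=\mathcal{U}_d$ of \cite{mz}. To recover the four blocks of $\widetilde\Gamma$ displayed there, assume C4) and let $\Gamma_2$ consist of the last $p-q$ rows of $\Gamma$. By (\ref{over}), the last $p-q$ rows of $\widetilde\Gamma$ are
\[
Z=\begin{bmatrix}-\Gamma_2L^{-1}G_{11}&\;I-\Gamma_2L^{-1}G_{12}\end{bmatrix}.
\]
Since $G_1\widetilde\Gamma=0$, the first $q$ rows are $-G_{11}^{-1}G_{12}Z$.
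\end{rem}

\subsection{Further Discussions}

Theorem \ref{thm2} departs from the printed statements in two places.

First, \cite[Theorem 3]{mz} derives (\ref{rho}) from convergence alone and lists the nonsingularity of $L$ as a consequence. Example 1 below shows that this fails. Since (\ref{rho}) implies nonsingularity, b) is the weakest possible repair.

Second, Theorems 3 and 4 of \cite{mz} require only that $L$ be proper, which \cite[Lemma 8]{mz} asserts to be equivalent to the properness of $s^{-1}\Gamma$. Example 2 shows that this fails for nonsquare systems. Our necessity proof shows that $s^{-1}\Gamma$ is proper as soon as $u_1$ is continuous for all data, so this repair is also forced. Even for the remaining gains, the only thing that can go wrong is the continuity of the first few inputs. We record this as a supplement; it is not used in proving Theorem \ref{thm2}.

\begin{cor}\label{cor1}
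Let C1)--C3) hold, let $L$ be proper and satisfy (\ref{rho}), and let $y_d$ be admissible. Suppose that $u_0,\ldots,u_n$ are continuous, where $n=\min\{p,q\}$. Then all $u_k$ are continuous and converge uniformly to the $u_\infty$ of (\ref{under}) or (\ref{over}), and the assertions of Theorem \ref{thm2} about $y_\infty$ and $e_\infty$ hold.
\end{cor}

\subsection{Convergence Analysis}

Put $K=s^{-1}\Gamma$, $N=I-KH$, and $M=I-L$. Then $L=KH$ if $q\ge p$, and $L=HK$ if $q\le p$. For admissible $y_d$, the law (\ref{law}) becomes
\begin{equation}\label{iter}
u_{k+1}=u_k+K(v-Hu_k)=Nu_k+Kv.
\end{equation}

\begin{IEEEproof}[Proof of Theorem \ref{thm2}]
\emph{Sufficiency:} Assume a). By (\ref{rho}), $L(\infty)$ is invertible, so $L$ has a proper inverse. Define
\[
J=\begin{cases}L^{-1}K,&q\ge p,\\KL^{-1},&q\le p,\end{cases}
\qquad w=v-Hu_0,\qquad u_\infty=u_0+Jw.
\]
As $J$ is proper, $u_\infty$ is continuous. In both cases $KHJ=K$, whence $K(v-Hu_\infty)=Kw-KHJw=0$. So $u_\infty$ is a fixed point of (\ref{iter}). Also, $N=M$ if $q\ge p$, while $NJ=J-K=JM$ if $q\le p$. Therefore
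\begin{equation}\label{key}
u_\infty-u_k=N^kJw=\begin{cases}M^kJw,&q\ge p,\\JM^kw,&q\le p.\end{cases}
\end{equation}

Fix $\theta$ with $\rho(M(\infty))<\theta<1$. The spectral radius of a constant matrix is the infimum of its induced norms \cite[Section 5.6]{hj}, so we may choose the vector norm such that $|M(\infty)|<\theta$. For large $R$, the poles of $M$ and $J$ lie in $|s|<R$, and $|M|_R\le\theta$. Lemma \ref{lem1}, applied to the whole product in (\ref{key}), gives
\begin{equation}\label{rate}
\|u_\infty-u_k\|\le e^{RT}|J|_R\,\theta^k\|w\|.
\end{equation}
By the same lemma, $y_k$ converges uniformly at this rate to $y_\infty=y_f+s^{-1}Hu_\infty\in C_q^1[0,T]$.

If $q\ge p$, then $JH=I$, so $u_\infty=Jv$, which yields (\ref{under}). If $u_d$ is a desired input, then $u_\infty=JHu_d=u_d$ and $e_\infty=0$. Conversely, $e_\infty=0$ says that $u_\infty$ is a desired input.

If $q\le p$, then $HJ=I$, and (\ref{over}) restates $u_\infty=u_0+J(v-Hu_0)$. This expression solves $Hu=v$ for every $u_0$, and equals $u_0$ when $u_0$ is already a solution. It is continuous or integrable whenever $u_0$ is. This proves part 2), and b) and c) follow in both cases.

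\emph{Necessity:} Assume b) or c). Take $u_0=0$ and $y_d(t)=y_f(t)+ta$ with $a\in\mathbb{R}^q$. Then $u_1=\mathcal{L}^{-1}[s^{-1}K(s)a]$. Since $u_1$ contains no impulses, $s^{-1}Ka$ is strictly proper. As $a$ is arbitrary, $K$ is proper.

Now take the trackable trajectory $y_d=y_f$ and any continuous $u_0$, so that $u_k=N^ku_0\to u_\infty$ pointwise. We claim that $Hu_\infty=0$. Under c), Lemma \ref{lem2} gives $G_1u_\infty=\lim_kG_1u_k=0$, and the claim follows. Under b), it gives $Nu_\infty=u_\infty$, that is, $KHu_\infty=0$. Then $Lu_\infty=0$ if $q\ge p$, and $LHu_\infty=0$ if $q\le p$, so the claim follows on applying $L^{-1}$.

Evaluation at $t=0$ now yields
\[
H(\infty)N(\infty)^ku_0(0)=H(\infty)u_k(0)\longrightarrow(Hu_\infty)(0)=0.
\]
Since $u_0(0)$ is arbitrary, $H(\infty)N(\infty)^k\to0$. This product is $H(\infty)M(\infty)^k$ if $q\ge p$. If $q\le p$, it is $M(\infty)^kH(\infty)$, because $HN=MH$. By C3), $H(\infty)$ has a left inverse in the first case and a right inverse in the second. Hence $M(\infty)^k\to0$, which is (\ref{rho}).
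\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor1}]
The identity (\ref{key}) is algebraic, so it remains valid for distributions. It shows that $\Delta u_k=u_{k+1}-u_k$ equals $M^kKw$ or $KM^kw$. Write $\det(zI-M)=z^n+\sum_{j<n}a_jz^j$. The $a_j$ are proper scalars and commute with $K$, so the Cayley--Hamilton theorem gives
\[
\Delta u_{k+n}=-\sum_{j<n}a_j\Delta u_{k+j}.
\]
Stack $\Delta u_k,\ldots,\Delta u_{k+n-1}$ into a vector $x_k$. Then $x_0$ is continuous and $x_k=F^kx_0$, where the block companion matrix $F$ is proper and $\rho(F(\infty))=\rho(M(\infty))<1$. As in (\ref{rate}), the $x_k$ are continuous and decay geometrically. Hence the $u_k$ are continuous and have a uniform limit $\bar u$.

Choose $l\ge0$ such that $s^{-l}J$ is proper. The estimate (\ref{rate}), with $s^{-l}J$ in place of $J$, gives $s^{-l}(u_\infty-u_k)\to0$ uniformly. Thus $s^{-l}(u_\infty-\bar u)=0$, and $\bar u=u_\infty$. The remaining assertions follow as before from $JH=I$ or $HJ=I$.
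\end{IEEEproof}

\section{Examples}\label{sec5}

In both examples, $G_2$ and $D$ are arbitrary subject to C1) and C2).

\emph{Example 1:} Let $G_1=s^{-1}I_2$ and $\Gamma=s\,\mathrm{diag}(1,0)$. By (\ref{iter}), the first update replaces the first component of the input by that of $v$ and leaves the second unchanged. Later updates change nothing. The law is therefore convergent, and the outputs converge too. Yet $L=\mathrm{diag}(1,0)$, so $\rho(I-L(\infty))=1$.

\emph{Example 2:} Let $G_1=s^{-1}[1~~0]^\tp$ and $\Gamma=[s~~s^2]$. Then $L=1$ is proper and satisfies (\ref{rho}), but $s^{-1}\Gamma$ is not proper. For $u_0=0$ and the admissible trajectory with $r(t)=[0~~t]^\tp$, we get $u_1=\delta$. Likewise, $G_1=s^{-1}[1~~0]$ and $\Gamma=[s~~s^2]^\tp$ give $L=1$, while $u_0=0$ and $r(t)=t$ give $u_1=[1~~\delta]^\tp$. In neither case is $u_1$ continuous.

\section{Conclusions}\label{sec6}

We have reproved the trackability criteria of \cite{mz} and, with two necessary corrections, its convergence theorems for linear time-invariant systems of relative degree one. A gain satisfying the design condition determines a proper one-sided inverse $J$ of $sG_1$, and the learned input is $u_0+J\dot e_0$. The inverse is a left inverse for under-actuated systems, which makes the limit independent of $u_0$. It is a right inverse for over-actuated systems, which gives perfect tracking of every admissible trajectory.

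\appendix

\begin{IEEEproof}[Proof of Lemma \ref{lem1}]
The inverse Laplace transform of the strictly proper matrix $M-M(\infty)$ is the sum of the residues of $M(s)e^{st}$. Hence
\begin{equation}\label{conv}
(Mf)(t)=M(\infty)f(t)+\int_0^t\Phi_M(t-\tau)f(\tau)\,d\tau,\qquad
\Phi_M(t)=\frac{1}{2\pi\mathrm{i}}\oint_{|s|=R}M(s)e^{st}\,ds.
\end{equation}
For integrable $f$, the convolution term is continuous and vanishes at $t=0$. The bound follows from $|M(\infty)|\le|M|_R$, $|\Phi_M(t)|\le Re^{Rt}|M|_R$, and $1+\int_0^TRe^{Rt}\,dt=e^{RT}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem2}]
Use (\ref{conv}) for $N^k$. Convergence at $t=0$ shows that the matrices $N(\infty)^k$ are bounded. Convergence at $t=T$ then shows that $\int_0^T\Phi_{N^k}(T-\tau)f(\tau)\,d\tau$ is bounded in $k$ for each continuous $f$. By the uniform boundedness principle \cite[Theorem 5.8]{ru}, a pointwise bounded family of continuous linear functionals on a Banach space is bounded in norm. The functional $f\mapsto\int_0^T\phi f$ on $C_1[0,T]$ has norm $\int_0^T|\phi|$, so, arguing entrywise, $\sup_k\int_0^T|\Phi_{N^k}|<\infty$. Thus $\sup_k\|N^kf\|<\infty$, and dominated convergence in (\ref{conv}), written for $S$, finishes the proof.
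\end{IEEEproof}

\end{document}
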